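# Goodness-of-fit Testing with an Unknown Density Ratio: Minimax Rates for Sobolev Regression under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many unlabelled target covariates are needed to test a regression function in the target $L^2$ norm when the target-to-source density ratio is unknown. The data are $n$ labelled source observations and $N$ target covariates. We assume Sobolev smoothness $s>d/2$ on the unit cube, bounded noise, a source density bounded above and below, and a positive density ratio. If the ratio has a bounded moment of order $\theta\ge3$, the minimax squared separation is, up to constants,
$$n^{-\frac{4s}{4s+d}}\min\big\{D^{1/(2\theta)},\,1+\sqrt{D/N}\big\},\qquad D=n^{\frac{2d}{4s+d}}.$$
Thus the first $D^{1-1/\theta}$ target covariates do not improve the rate, and order $D$ of them are necessary and sufficient to match a known ratio. For a general family of tail constraints, including every $\theta>1$, we determine the rate within a factor $\log^3n$ using one test that does not depend on the constraint. The tests never estimate the ratio. They examine residuals in cells where target covariates accumulate.

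## 1 Introduction

Under *covariate shift*, responses are observed in one population while a model is judged in another. An error that is negligible in the source population may be serious in the target population, so a powerful test must know where to look. Usually this knowledge comes only from unlabelled target covariates. This raises two questions: *how much power is lost when the target distribution is unknown?* and *how many unlabelled observations recover it?*

Let $\mathbb P$ and $\mathbb Q$ be the source and target covariate laws, with ratio $\rho=d\mathbb Q/d\mathbb P$ and common regression function $f_*$. For a candidate $f_0$, Hou and Xia (2026) test
$$H_0:\ \|f_*-f_0\|_{L^2(\mathbb Q)}=0\tag{1.1}$$
by inverting a bootstrap confidence ball around a truncated importance-weighted kernel ridge estimator. They treat ratios that are bounded, are sub-exponential, or have more than seven moments, and their power result concerns fixed alternatives. Their theory takes $\rho$ as known. Their Section 7 suggests estimating it from unlabelled data and leaves the effect on inference open.

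We find the limit on the power of any such extension. Throughout, $f_*-f_0$ lies in a Sobolev ball of order $s>d/2$, the noise is bounded, the source density is bounded above and below, and $\rho>0$. No smoothness is assumed of $\rho$. Let $\epsilon^2(n,N)$ be the smallest uniformly detectable value of $\|f_*-f_0\|^2_{L^2(\mathbb Q)}$. As an illustration, take $d=s=1$, which corresponds to the Laplace kernel, and a ratio with bounded third moment. Then
$$\epsilon^2(n,N)\asymp\begin{cases}n^{-11/15},&N\le n^{4/15},\\ n^{-3/5}N^{-1/2},&n^{4/15}\le N\le n^{2/5},\\ n^{-4/5},&N\ge n^{2/5}\text{ or }\rho\text{ known}.\end{cases}$$

The obstruction is simple to describe. Divide the cube into $D$ cells and put a weak signal on $\sqrt D$ of them, so that the labelled data cannot detect it. Let the target inflate these cells by a factor $t$, which multiplies the squared target error by $t$. The target count in a signal cell then has mean $tN/D$ instead of $N/D$. This clue becomes useful only when $t$ reaches $\sqrt{D/N}$. Under heavier tails the least favourable target also contains *decoys*: inflated cells that carry no signal.

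We make three contributions. First, we prove a lower bound for all tests under a general tail constraint $\mathbb E_{\mathbb P}\Psi(\rho)\le\Omega$, with constants independent of $\Psi$. Second, we give one test that matches this bound within $\log^3n$ for all these constraints simultaneously (Theorem 4.1). Third, we remove the logarithms and obtain a closed form when $\Psi(t)/t^3$ is nondecreasing (Theorem 4.2). This case includes fixed sup-norm bounds, sub-exponential tails and all moments $\theta\ge3$.

### 1.1 Related work

*Covariate shift.* Ma, Pathak and Wainwright (2023) and Zamolodtchikov (2026) give minimax rates for regression. Unlabelled target data have been used for model selection (Wang, 2026), for estimating unbounded ratios (Liu et al., 2026), and for penalization (Yamamoto and Wainwright, 2026). These works concern estimation. We know of no earlier separation bound for (1.1) that quantifies the effect of $N$.

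*Nonparametric testing.* Without shift, the squared separation rate $n^{-4s/(4s+d)}$ is classical; see Ingster and Suslina (2003). When $N=0$ and $\Psi(t)=t^\theta$, Hölder duality relates our problem to detection in $L^{2\theta/(\theta-1)}$. That book treats such norms in white noise, and we claim no novelty for the exponent at this endpoint. Combining tests across resolutions follows Spokoiny (1996) and Lepski and Spokoiny (1999). Kotekal (2021) considers sparse mixture detection with a noisy clue attached to each coordinate. Our clues are target counts, and their distribution is itself least favourable.

*Distribution testing.* Collision counts are a standard tool for discrete distributions (Batu et al., 2013; Acharya et al., 2017). Masking light cells by heavy ones appears in lower bounds for closeness testing (Valiant, 2011; Diakonikolas and Kane, 2016). Our decoys adapt that idea. Our reduction from the target norm to cells uses the partition of Birman and Solomjak (1967).

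### 1.2 Notations

Put
$$\beta=2s/d>1,\qquad D=n^{2/(2\beta+1)},\qquad \ell=\lceil\log_2n\rceil,$$
so that $D^{-\beta}=\sqrt D/n=n^{-4s/(4s+d)}$. The constants $c,C,n_0$, and those implied by $\lesssim$ and $\asymp$, depend only on the parameters $(d,s,K,R,\bar\sigma,\Omega,\alpha)$ introduced below. In the theorems they do not depend on $\Psi$, $n$ or $N$. We write $|I|$ for the volume of a cube and $|S|$ for the size of a finite set, and use $0^0=1$.

## 2 Problem Formulation and Preliminaries

### 2.1 Labelled and unlabelled samples

Let $\mathfrak X=[0,1)^d$. We observe i.i.d. pairs
$$Y_i=f_*(X_i)+\varepsilon_i,\qquad X_i\sim\mathbb P,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad i\le n,$$
and an independent i.i.d. sample $\tilde X_1,\dots,\tilde X_N\sim\mathbb Q$. We replace $Y_i$ by $Y_i-f_0(X_i)$, so that its regression function is $f=f_*-f_0$.

### 2.2 Sobolev space and dyadic cubes

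Let $\mathsf H=H^s(\mathfrak X)$. Up to equivalence of norms, this is the reproducing kernel Hilbert space of the Matérn kernel of order $s-d/2$. Write $|f|_I$ for the Sobolev–Slobodeckij seminorm of order $s$ on a cube $I$, and set $\|f\|_{\mathsf H}^2=\int f^2+|f|_{\mathfrak X}^2$. Let $\mathcal D_j$ be the partition of $\mathfrak X$ into $M_j=2^{jd}$ dyadic cubes.

We use three standard facts.

**(S1)** $\|f\|_\infty\le C\|f\|_{\mathsf H}$, and $\sum_I|f|_I^2\le\|f\|_{\mathsf H}^2$ for disjoint cubes $I$.

**(S2)** For each cube $I$, some polynomial $g$ of degree less than $s$ satisfies $\sup_I|f-g|^2\le C|I|^{\beta-1}|f|_I^2$ (Birman and Solomjak, 1967).

**(S3)** Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\int\varphi^2=1$. Let $\varphi_I$ be its rescaled copy on $I$, normalized by $\int\varphi_I^2=1$. Then $\|\sum_{I\in\mathcal D_j}c_I\varphi_I\|_{\mathsf H}^2\le CM_j^\beta\sum_Ic_I^2$.

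The last fact follows from disjointness of supports for integer $s$, and by interpolation otherwise.

## 3 Testing Procedure

### 3.1 Local residual statistics

On each of the $2^d$ children of $I\in\mathcal D_j$, take a Lebesgue-orthonormal basis of the polynomials of degree less than $s$, extended by zero. List all these functions as $\psi_{I,1},\dots,\psi_{I,L}$. Here $L$ depends only on $(d,s)$, and $\|\psi_{I,q}\|_\infty\le C\sqrt{M_j}$. Define
$$V_i(I,q)=\sqrt n\,Y_i\psi_{I,q}(X_i),\qquad \hat z_{I,q}=\frac1n\sum_{i=1}^nV_i(I,q),$$
and put $z_{I,q}=\mathbb E\hat z_{I,q}$ and $z_I^2=\sum_qz_{I,q}^2$. For $S\subseteq\mathcal D_j$ and even $r$, the statistic
$$T_r(S)=\binom nr^{-1}\sum_{I\in S}\sum_{q=1}^L\ \sum_{i_1<\dots<i_r}V_{i_1}(I,q)\cdots V_{i_r}(I,q)$$
is unbiased for $\sum_{I\in S}\sum_qz_{I,q}^r$.

### 3.2 Selection by target collisions

Let $N_I$ be the number of target covariates in $I$, and put
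$$S_{j,k}=\{I\in\mathcal D_j:N_I\ge k\}.$$
Raising $k$ discards some signal, but it also removes noise from cells of little importance to the target.

> **Algorithm 1** (collision test with threshold constant $h$)
>
> 1. If $N>n$, keep only $n$ target covariates.
> 2. Consider the levels $j$ with $M_j\le n^{1/\beta}$, and the counts $k\in\{0,1,\dots,\ell\}\cup\{1,2,4,\dots,2^\ell\}$.
> 3. Reject if $T_2(S_{j,k})>h\ell\sqrt{|S_{j,k}|}$ for some such $(j,k)$.
> 4. Also reject if $|\hat z_{I,q}|>h\sqrt\ell$ for some $q$ and some cube $I$ at these levels.

## 4 Theoretical Guarantees

### 4.1 Assumptions

**Assumption 4.1** (source, noise and smoothness). The law $\mathbb P$ has a density $p$ with $1/K\le p\le K$. Moreover, $|\varepsilon|\le\bar\sigma$ and $\|f\|_{\mathsf H}\le R$.

Call $\Psi:[0,\infty)\to[0,\infty]$ a *gauge* if $\Psi(0)=0$, $\Psi(1)=1$, and $\Psi(t)/t$ is nondecreasing. Put $\Psi^{-1}(y)=\sup\{t:\Psi(t)\le y\}$.

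**Assumption 4.2** (density ratio). We have $\mathbb Q\ll\mathbb P$, $\rho>0$ $\mathbb P$-almost surely, and $\mathbb E_{\mathbb P}\Psi(\rho)\le\Omega$, for a gauge $\Psi$ and a constant $\Omega>1$.

Positivity of $\rho$ makes (1.1) equivalent to $f=0$. It is weaker than the uniform lower bound in Assumption 4.5 of Hou and Xia (2026).

Fix $\alpha\in(0,1)$. Define $\epsilon^2(n,N)$ as the infimum of the $\delta>0$ for which some possibly randomized test satisfies
$$\sup_{f=0}\Pr(\text{reject})+\sup_{\|f\|^2_{L^2(\mathbb Q)}\ge\delta}\Pr(\text{accept})\le\alpha.\tag{4.1}$$
The suprema run over all models obeying the two assumptions. The notation $N=\infty$ means that $\mathbb P$ and $\mathbb Q$ are given to the statistician. In that case our tests are run on $n$ points simulated from $\mathbb Q$.

### 4.2 General minimax separation

For real $M,t\ge1$ and integers $k\ge0$, put
$$E=nM^{-\beta},\qquad m=\frac M{\Psi(t)},\qquad \nu=\frac NM,\qquad a=\nu t,\qquad b_k=1+M\sup_{w\ge1}\frac{\min(1,\nu w)^k}{\Psi(w)}.\tag{4.2}$$
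On a grid of $M$ cells, $E$ is the signal energy that smoothness allows. About $m$ cells can have ratio $t$, and each of them receives about $a$ target points. Up to a constant, $b_k$ bounds the expected number of cells that receive at least $k$ points.

**Definition 4.1** (hidden pair). The pair $(M,t)$ is *hidden* if $1\le E\le m$ and at least one of the following holds:

(i) $E^2\le m$;

(ii) $N<\infty$, and $E^2a^{2k}\le b_k$ for every $k\ge0$.

Its *value* is $tM^{-\beta}$. Let $\Delta(n,N)$ be the supremum of the values of hidden pairs.

Under (i), the signal is too weak even if its cells are known. Under (ii), the energy $Ea^k$ left in cells with $k$ collisions is below their noise level $\sqrt{b_k}$, for every $k$. Since $b_k\le1+M$, condition (ii) forces $a\le1$. The pair $(D,1)$ is hidden by (i), so $\Delta(n,N)\ge D^{-\beta}$.

**Theorem 4.1** (general rate). *Under Assumptions 4.1 and 4.2, for every gauge $\Psi$, every $n\ge n_0$ and every $N\in\{0,1,\dots,\infty\}$,*
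$$c\,\Delta(n,N)\le\epsilon^2(n,N)\le C\,\Delta(n,N)\log^3n.$$
*Algorithm 1 attains the upper bound with a constant $h$ that depends on neither $\Psi$ nor $\Omega$. The lower bound holds even if $\mathbb P$ is known to be uniform, $\rho\ge1/2$, and $\mathbb E[\varepsilon^2\mid X]\ge3\bar\sigma^2/16$.*

The lower bound applies in particular to every test that inverts a confidence ball built from estimated weights.

### 4.3 Sharp rate under three moments

**Theorem 4.2** (closed form). *Suppose Assumptions 4.1 and 4.2 hold and $\Psi(t)/t^3$ is nondecreasing on $[1,\infty)$. For every $n\ge n_0$ and $N\in\{0,1,\dots,\infty\}$,*
$$\epsilon^2(n,N)\asymp D^{-\beta}\min\Big\{\Psi^{-1}(\sqrt D),\ 1+\sqrt{D/N}\Big\}.$$

For $\Psi(t)=t^\theta$ with $\theta\ge3$, this is the formula in the abstract. For the sub-exponential gauge $\Psi(t)=t^3e^{t-1}$, the minimum is of order $\min\{\log n,1+\sqrt{D/N}\}$.

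For any fixed finite-valued gauge in the theorem, $\Psi^{-1}(\sqrt D)\to\infty$. The known-ratio rate is then attainable if and only if $N\gtrsim D$. Hence the required number of target covariates is the same for all these tails, and is $o(n)$.

### 4.4 Examples

By Theorem 4.1, each expression below is a lower bound for $\epsilon^2(n,N)$ up to a constant, and is attained within a factor $\log^3n$.

**Corollary 4.1** (bounded $\theta$-th moment). *Let $\Psi(t)=t^\theta$ with $\theta>1$.*

1. *We have $\Delta(n,\infty)\asymp D^{-\beta}+n^{-1+1/(\beta\theta)}$.*
2. *If $\theta\le1+1/\beta$, then $\Delta(n,N)\asymp\Delta(n,\infty)$ for all $N$.*
3. *If $\theta>1+1/\beta$ and $N\le D^{1-1/\theta}$, then $\Delta(n,N)\asymp D^{-\beta+1/(2\theta)}$. This exceeds $\Delta(n,\infty)$ by a power of $n$.*
4. *If $\theta=2$ and $N\ge\sqrt D$, then*
$$\Delta(n,N)\asymp n^{-1+1/(2\beta)}+\frac D{n\sqrt N}+\frac{N^{1-\beta}}{\sqrt n}.$$

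Ignorance of the target therefore has a polynomial cost exactly when $\theta>1+d/(2s)$. Part 1 also shows that the exponent $3$ in Theorem 4.2 cannot be lowered for all $s>d/2$: its formula fails whenever $\theta<2+1/\beta$.

**Corollary 4.2** (large bounded ratio). *Let $1\le B\le n^{1/\beta}$. Take $\Psi(t)=t$ for $t\le B$ and $\Psi(t)=\infty$ otherwise, so that the constraint is $\rho\le B$. Uniformly in $B$,*
$$\Delta(n,N)\asymp B^{\frac{\beta+1}{2\beta+1}}D^{-\beta}+\min\Big\{BD^{-\beta},\ B^{\frac1{\beta+1}}\big(n\sqrt{N+1}\big)^{-\frac\beta{\beta+1}}\Big\}.$$

## 5 Discussion

*Irregular sources.* The lower bounds remain valid in any larger model. The upper bounds use the two-sided bound on the source density, and we do not determine the rate without it. If $\rho$ may vanish, the null hypothesis allows $f\ne0$ outside the target support, and our tests need not control size.

*Calibration and adaptation.* Our tests use $s$, and their thresholds use bounds on $K$, $R$ and $\bar\sigma$. They are conservative, unlike the asymptotically exact calibration sought by Hou and Xia (2026). Exact calibration at the optimal separation remains open, as does the correct logarithmic factor outside Theorem 4.2.

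## A Proofs of Main Results

The lemmas stated here are proved in Appendix B.

### A.1 Proof of the lower bound in Theorem 4.1

In the next lemma, $W$ is the target weight of a cell, $\xi$ indicates whether it carries signal, and $Z$ is what the target data reveal about it.

**Lemma A.1.** *There is a constant $\gamma\in(0,1/4]$ with the following property. Let $M,t\ge1$ satisfy $E\ge1$. Let $(W,\xi)$ take values in $[1,\infty)\times\{0,1\}$, with $W=t$ whenever $\xi=1$. Given this pair, let $Z$ be Poisson with mean $\nu W$; if $N=\infty$, let $Z=(W,\xi)$. Put $u=\Pr(\xi=1)$ and $\pi(Z)=\Pr(\xi=1\mid Z)$. If*
$$\mathbb E\Psi(W)\le1+2\gamma,\qquad Mu\ge\gamma E,\qquad E^2\,\mathbb E\pi(Z)^2\le\frac{3e^3}\gamma Mu^2,\tag{A.1}$$
*then $\epsilon^2(n,N)\ge ctM^{-\beta}$, even in the restricted model of Theorem 4.1.*

It suffices to verify (A.1) for each hidden pair.

*Under condition (i).* Let $(W,\xi)=(t,1)$ with probability $u=\gamma/\Psi(t)$, and $(1,0)$ otherwise. Then $\mathbb E\Psi(W)\le1+\gamma$ and $Mu=\gamma m\ge\gamma E$. The last inequality in (A.1) follows from $\mathbb E\pi(Z)^2\le u$ and $E^2\le m$.

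*Under condition (ii).* Here $\nu\le a\le1$. Since $\Psi$ is nondecreasing, the supremum defining $b_k$ may be restricted to $w\le1/\nu$. For $k\ge1$, choose $w_k\in[1,1/\nu]$ with
$$v_k:=M(\nu w_k)^k/\Psi(w_k)\ge(b_k-1)/2.$$
If $N=0$, take $w_k=1$. Also put $v_0=M$.

Give $(t,1)$ probability $u=\gamma E/M$. For each $k\ge1$, give the decoy $(w_k,0)$ probability $\gamma2^{-k}/\Psi(w_k)$. Give the remaining probability, which is at least $1/2$, to $(1,0)$. Because $E\le m$, we have $u\Psi(t)\le\gamma$, and the first two conditions in (A.1) hold.

Write $y_k=Ea^k$. For every $k\ge0$,
$$\Pr(Z=k)\ge\frac{\gamma v_k}{e\,2^kM\,k!},\qquad \Pr(Z=k,\xi=1)\le\frac{\gamma y_k}{M\,k!}.$$
Condition (ii) gives $y_k^2\le1+2v_k$. Considering $v_k\ge1$ and $v_k<1$ separately shows that $\min(y_k,y_k^2/v_k)\le3$. Using also $\pi\le1$, and summing over the possible values of $Z$,
$$\mathbb E\pi(Z)^2=\sum_k\frac{\Pr(Z=k,\xi=1)^2}{\Pr(Z=k)}\le\frac{e\gamma}M\sum_k\frac{2^k}{k!}\min\Big(y_k,\frac{y_k^2}{v_k}\Big)\le\frac{3e^3\gamma}M.$$
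This is the last condition in (A.1). ∎

### A.2 Proof of the upper bound in Theorem 4.1

Given $\delta>0$, call $I\in\mathcal D_j$ *heavy* if $\mathbb Q(I)>\delta M_j^{\beta-1}$. Let $\mathcal H_j$ be the set of heavy cubes at level $j$, and put
$$G_j=\sum_{I\in\mathcal H_j}z_I^2,\qquad E_j=nM_j^{-\beta}.$$

**Lemma A.2.** *We have $\|f\|^2_{L^2(\mathbb Q)}\le C\delta\,(1+\sum_jG_j/E_j)$.*

**Lemma A.3.** *Let $S\subseteq\mathcal D_j$ be deterministic, let $r\le n$ be even, and let $H\ge1$. Under $H_0$, the event $T_r(S)>H\sqrt{|S|}$ has probability at most $C_rH^{-2}$. If $\sum_{I\in S}\sum_qz_{I,q}^r\ge2H\sqrt{|S|}>0$, it has probability at least $1-C_rH^{-2/r}$.*

**Lemma A.4.** *Let $M=M_j$, and put $w_I=\max\{1,M\mathbb Q(I)/(2K)\}$ for $I\in\mathcal D_j$.*

*(a) We have $\sum_I\Psi(w_I)\le(1+\Omega)M$. Hence, for $t\ge1$, at most $(1+\Omega)M/\Psi(t)$ cubes have $w_I\ge t$.*

*(b) For $k\ge1$, we have $\Pr(N_I\ge k)\le(2eK\nu w_I/k)^k$ and $\mathbb E|S_{j,k}|\le Cb_k$.*

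*(c) Suppose $N\mathbb Q(I)\ge\mu$. Then $\Pr(N_I\ge k)\ge1/2$ for integers $k\le\mu$, and $\Pr(N_I\ge k)\ge(1-e^{-\mu/(2k)})^k$ for $1\le k\le N$.*

**Lemma A.5.** *There is a constant $C_1$ such that the following holds. Let $\zeta>0$, and let $\mathcal A\subseteq\mathcal D_j$ be a deterministic set on which $z_I^2\le\zeta$ and $\Pr(N_I\ge k)\ge p_*$. If $H\ge C_1$ and*
$$p_*\sum_{I\in\mathcal A}z_I^2\ge C_1\Big(\zeta+H\sqrt{\mathbb E|S_{j,k}|}\Big),$$
*then $T_2(S_{j,k})>H\sqrt{|S_{j,k}|}$ with probability at least $1-\alpha/2$.*

The constants in Lemmas A.3 and A.5 do not involve $\Omega$.

If $N\ge n$, then $E\ge1$ implies $a>1$, so condition (ii) is impossible and $\Delta(n,N)=\Delta(n,n)$. We may therefore assume $N\le n$. Write $\Delta=\Delta(n,N)$.

*Step 1: size.* The summands of $\hat z_{I,q}$ have total variance at most $C$. At the levels used, they are bounded by $C\sqrt{M_j/n}\le C/\sqrt\ell$. Bernstein's inequality gives
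$$\Pr\big(|\hat z_{I,q}-z_{I,q}|>h\sqrt\ell\big)\le2e^{-ch\ell}.$$
There are at most $2Ln$ coefficients. For large $h$, all their deviations are thus at most $h\sqrt\ell$ with probability at least $1-\alpha/4$. This holds under both hypotheses.

There are $O(\ell^2)$ pairs $(j,k)$. Conditionally on the target sample, Lemma A.3 bounds their total null rejection probability by $C/h^2$. The size is therefore at most $\alpha/2$ for large $h$. Fix such an $h$, also large enough for the power bounds in Lemmas A.3 and A.5. Below, "rejects" means with probability at least $1-\alpha/2$.

*Step 2: choice of a level.* Put $\Lambda=8eK(1+\Omega)$ and $\delta=2\Lambda\ell\Delta$. Let $M_*=n^{1/\beta}$ and $t_*=2\Delta M_*^\beta\ge1$.

A heavy cube at a level with $M_j>M_*$ would have $w_I\ge(1+\Omega)(M_j/M_*)t_*$. Lemma A.4(a) would then give $\Psi(t_*)\le\Psi(w_I)t_*/w_I\le M_*$. The pair $(M_*,t_*)$ would be hidden by (i), with value $2\Delta$, which is impossible.

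So heavy cubes occur only at the at most $\ell+1$ levels used by the algorithm. Let $\Gamma$ be a large constant. By Lemma A.2, if $\|f\|^2_{L^2(\mathbb Q)}\ge C\Gamma\delta\ell^2$, one of these levels satisfies
$$G_j\ge\Gamma\ell E_j.\tag{A.2}$$
Since $\delta\ell^2\asymp\Delta\log^3n$, it remains to show that (A.2) causes rejection. Use the notation (4.2) with $M=M_j$ and $t=2\Delta M^\beta$.

*Step 3: signals visible without target data.* If $M\le D$, then $E\ge\sqrt M$, and $T_2(S_{j,0})$ rejects by Lemma A.3. If some $|z_{I,q}|$ at this level exceeds $2h\sqrt\ell$, line 4 of the algorithm rejects.

We may thus assume that $M>D$, whence $t\ge1$, and that every $z_I^2\le\zeta:=4Lh^2\ell$. Heavy cubes satisfy $w_I\ge t$ and $N\mathbb Q(I)\ge\Lambda\ell a$. By (A.2) and Lemma A.4(a),
$$\frac{\Gamma E}{4Lh^2}\le|\mathcal H_j|\le(1+\Omega)m.$$
For large $\Gamma$, this gives $1\le E\le m$ and $|\mathcal H_j|\ge E$. The pair $(M,t)$ has value $2\Delta$, so it is not hidden. Consequently $m<E^2$, and $Ea^k>\sqrt{b_k}$ for some $k$. This $k$ is positive, because $E^2<M<b_0$.

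*Step 4: rare collisions, $a\le1/2$.* From $Ea^k>1$ we obtain $k\le\ell$ and $Ea>1$. Also $N\ge|\mathcal H_j|\Lambda\ell a\ge k$. By Lemma A.4(c), each heavy cube lies in $S_{j,k}$ with probability at least $(1-e^{-2a})^k\ge a^k$. Moreover,
$$a^kG_j\ge\Gamma\ell\sqrt{b_k},\qquad \mathbb E|S_{j,k}|\le Cb_k,\qquad b_k\ge1.$$
For large $\Gamma$, Lemma A.5 with $\mathcal A=\mathcal H_j$ and $H=h\ell$ shows that the test rejects.

*Step 5: frequent collisions, $a>1/2$.* Now let $k$ be the power of two in $(\Lambda\ell a/2,\Lambda\ell a]$. Then $\ell\le k\le N\le n$, so the algorithm uses this $k$. Heavy cubes lie in $S_{j,k}$ with probability at least $1/2$. A cube with $w_I<t$ does so with probability at most $(2eKa/k)^k\le2^{-k}\le1/n$. Hence
$$\mathbb E|S_{j,k}|\le(1+\Omega)m+1\le(2+\Omega)E^2.$$
Since $G_j\ge\Gamma\ell E$ and $E\ge1$, Lemma A.5 again gives rejection. ∎

### A.3 Proof of Theorem 4.2

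Let $\tau=\min\{\Psi^{-1}(\sqrt D),1+\sqrt{D/N}\}\ge1$.

*Lower bound.* We first note that
$$t\ge1,\quad \Psi(t)\le\sqrt D,\quad Nt^2\le D\qquad\Longrightarrow\qquad(D,t)\text{ is hidden}.\tag{A.3}$$
Indeed, $E=\sqrt D\le m$ and $a^2\le\nu\le1$. Taking $w=1$ in (4.2) gives $E^2a^{2k}\le D\nu^k\le b_k$.

If $\tau>2$, apply (A.3) with $t=\tau/2$. Otherwise use the hidden pair $(D,1)$. Theorem 4.1 gives the lower bound.

*The test.* We may assume $N<\infty$, since replacing $N=\infty$ by $n$ changes $\tau$ by at most a factor two. Put $\delta=4K\tau D^{-\beta}$ and $\eta=(\beta-1)/4$. Fix an even $r$ with $\eta(r/2-3)\ge\beta+1/2$. At level $j$, write $M=M_j$ and
$$x=M/D,\quad \bar x=\max(x,1/x),\quad t=2\tau x^\beta,\quad k=\max(3,\lfloor a\rfloor),\quad H=h\bar x^\eta,$$
with $a$ as in (4.2). Reject if, at some level with $\delta M^{\beta-1}<1$,
$$T_2(\mathcal D_j)>H\sqrt M,\quad\text{or}\quad T_r(\mathcal D_j)>H\sqrt M,\quad\text{or}\quad T_2(S_{j,k})>H\sqrt{|S_{j,k}|}.$$
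The sum of $\bar x^{-\eta}$ over all levels is bounded. By Lemma A.3, the size is at most $\alpha/2$ for large $h$.

If $\|f\|^2_{L^2(\mathbb Q)}\ge C\Gamma\delta$, Lemma A.2 gives a level with
$$G_j\ge\Gamma\bar x^{-\eta}\sqrt D\,x^{-\beta}.$$
This level contains a heavy cube, so the test uses it. We show that the test rejects when $h$, and then $\Gamma$, are large constants.

*Case 1: $x\le1$.* Since $2\eta\le\beta+1/2$, we have $G_j\ge\Gamma\bar x^\eta\sqrt M$. Thus $T_2(\mathcal D_j)$ rejects.

*Case 2: $x>1$, and cubes with $z_I^2>x^\eta$ carry at least half of $G_j$.* Then
$$\sum_{I\in\mathcal D_j}\sum_qz_{I,q}^r\ge L^{1-r/2}x^{\eta(r/2-1)}G_j/2\ge c\Gamma x^\eta\sqrt M,$$
by the choice of $r$. Thus $T_r(\mathcal D_j)$ rejects.

*Case 3: $x>1$, and the set $\mathcal A$ of heavy cubes with $z_I^2\le x^\eta$ carries at least half of $G_j$.* Heavy cubes satisfy $w_I\ge t$ and $N\mathbb Q(I)\ge a$. Also $\Psi(t)\ge x^{3\beta}\Psi(2\tau)$. Lemma A.4(a) yields
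$$\tfrac12\Gamma\sqrt D\,x^{-\beta-\eta}\le x^\eta|\mathcal A|\le\frac{(1+\Omega)D\,x^{1+\eta-3\beta}}{\Psi(2\tau)}.$$
For $\Gamma\ge2(1+\Omega)$, it follows that
$$8\tau^3x^{2\beta-1-2\eta}\le\Psi(2\tau)\,x^{2\beta-1-2\eta}\le\sqrt D.\tag{A.4}$$
In particular $2\tau\le\Psi^{-1}(\sqrt D)$, which forces $\tau=1+\sqrt{D/N}$. Therefore
$$N\ge D/\tau^2\ge64,\qquad a\ge x^{\beta-1}/\tau,\qquad \nu t^2\ge x^{2\beta-1}.\tag{A.5}$$

Since $k\ge3$, we have $\min(1,y^k)\le y^3$ for $y\ge0$. Together with $w_I^3\le\Psi(w_I)$, Lemma A.4 gives $\mathbb E|S_{j,k}|\le CM(\nu/k)^3$. By Lemma A.5 with $\zeta=x^\eta$, it now suffices to prove
$$p_*\sqrt D\,x^{-\beta-2\eta}\gtrsim\max\big\{1,\sqrt{M(\nu/k)^3}\big\}.\tag{A.6}$$

If $a\ge3$, take $p_*=1/2$. Then $\nu/k\le2/t\le x^{-\beta}$, so
$$\sqrt{M(\nu/k)^3}\le\sqrt D\,x^{(1-3\beta)/2}=\sqrt D\,x^{-\beta-2\eta}.$$
By (A.4), the right side is at least $x^{\beta-1-4\eta}=1$. This proves (A.6).

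If $a<3$, then $k=3$, and Lemma A.4(c) allows $p_*=(a/12)^3$. By (A.5),
$$a^{-3}\sqrt{M\nu^3}=\sqrt M(\nu t^2)^{-3/2}\le\sqrt D\,x^{2-3\beta}\le\sqrt D\,x^{-\beta-2\eta}.$$
By (A.4) and (A.5),
$$a^3\sqrt D\,x^{-\beta-2\eta}\ge\tau^{-3}\sqrt D\,x^{2\beta-3-2\eta}\ge x^{4(\beta-1-\eta)}\ge1.$$
So (A.6) holds here too, and $\epsilon^2(n,N)\lesssim\delta$. ∎

### A.4 Proof of Corollary 4.1

Every hidden pair satisfies $1\le E^2\le2M$, so $D\lesssim M\le n^{1/\beta}$. The condition $E\le m$ bounds its value by
$$g(M)=n^{-1/\theta}M^{(\beta+1)/\theta-\beta}.$$

*Part 1.* Pairs hidden by (i) are exactly those with $D\le M\le n^{1/\beta}$ and $1\le t\le(M/E^2)^{1/\theta}$. The largest value at a given $M$ is a constant times a power of $M$. At the two endpoints it equals $D^{-\beta}$ and $n^{-1+1/(\beta\theta)}$.

*Part 2.* Here $g$ is nondecreasing, and $g(n^{1/\beta})=n^{-1+1/(\beta\theta)}$.

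*Part 3.* Here $g$ is a strictly decreasing power, so $\Delta\lesssim g(D)=D^{-\beta+1/(2\theta)}$. This value is attained in (A.3) with $t=D^{1/(2\theta)}$. It exceeds both $D^{-\beta}$ and $g(n^{1/\beta})$ by a power of $n$.

*Part 4.* By part 1, pairs hidden by (i) contribute order $n^{-1+1/(2\beta)}$. Under (ii), use $b_2\le1+N^2/M$ when $M\le N^2$, and the bound $g(M)$ otherwise. The value is at most
$$Cn^{-1/2}M^{(1-\beta)/2}\min\{1,M^{1/4}N^{-1/2}\}.$$
Up to a constant, this is largest at $M=D$ or $M=N^2$, which gives the other two terms.

Conversely, for $\sqrt D\le N\le D$, apply (A.3) with $t=\sqrt{D/N}$ to obtain $D/(n\sqrt N)$. For $D\le N^2\le n^{1/\beta}$, take $M=N^2$ and $t=\sqrt{M/E}$. Then $m=E$ and $E^2a^{2k}=E^{2-k}$. Condition (ii) holds because $E^2\le M\le b_0$, $E\le N\le b_1$, and $b_k\ge1$. The value is $N^{1-\beta}/\sqrt n$. Beyond these ranges of $N$, the respective terms are at most $n^{-1+1/(2\beta)}$. ∎

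### A.5 Proof of Corollary 4.2

A hidden pair has $t\le B$ and $m=M/t$. Condition (i) reads $M\ge Dt^{1/(2\beta+1)}$. Its best value is the first term, attained at $t=B$ and $M=DB^{1/(2\beta+1)}\le n^{1/\beta}$.

Under (ii), the case $k=0$ gives $M\gtrsim D$. Since $b_1\le1+N$ and $a=N/m$, the case $k=1$ and the bound $E\le m$ give $E\le2m/\sqrt{N+1}$. Thus $M^{\beta+1}\gtrsim nt\sqrt{N+1}$, which proves the upper bound.

Conversely, take $t=B$ and $M=\max\{D,(nB\sqrt{N+1})^{1/(\beta+1)}\}$. Its value is the displayed minimum. If $M\ge DB^{1/(2\beta+1)}$, the first term dominates this value. Otherwise $E\ge1$ and $\sqrt m<E\le m/\sqrt{N+1}$, so $a=N/m<1$. Then $E^2\le M\le b_0$, and for $k\ge1$,
$$E^2a^{2k}\le ma^{2k-1}\le ma^k\le b_k,$$
where the last step takes $w=B$ in (4.2). The pair is therefore hidden. ∎

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

We choose $\gamma$ small, then $\lambda\ge2$ large, then $c_0\in(0,\gamma]$ small. Choose a level with $M':=M_j\in[\lambda M,2^d\lambda M)$.

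*The priors.* Let $\mathbb P$ be uniform. Give each $I\in\mathcal D_j$ an independent copy $(W_I,\xi_I)$ and an independent uniform sign $\omega_I$. Let $w$ equal $W_I$ on $I$, and put $\rho=w/\int w$ under both hypotheses. Under the null, $f=0$. Under the alternative,
$$f=\frac{\sigma z}{\sqrt n}\sum_I\xi_I\omega_I\varphi_I,\qquad \sigma=\frac{\bar\sigma}2,\qquad z^2=\frac{c_0E}{M'u}.$$
Since $z^2M'/n\le c_0M/(\gamma n)\le c_0/\gamma$, we have $\|f\|_\infty\le\sigma/2$ for small $c_0$. Let $Y=\pm\sigma$ with probabilities $(1\pm f(X)/\sigma)/2$. Then $|\varepsilon|\le\bar\sigma$ and $\mathbb E[\varepsilon^2\mid X]\ge3\bar\sigma^2/16$.

Consider the event
$$\mathcal G=\Big\{\int\Psi(w)\le\min(\Omega,2),\quad \frac{M'u}2\le\sum_I\xi_I\le2M'u\Big\}.$$
Apply Markov's inequality to the nonnegative variable $\int\Psi(w)-1$, and Chebyshev's inequality to $\sum_I\xi_I$. This gives
$$\Pr(\mathcal G^c)\le\frac{2\gamma}{\min(\Omega-1,1)}+\frac4{\lambda\gamma}.$$
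On $\mathcal G$, we have $1\le\int w\le\int\Psi(w)\le2$. Hence $1/2\le w/2\le\rho\le w$, and Assumption 4.2 holds. By (S3), $\|f\|_{\mathsf H}^2\le C\lambda^\beta c_0\le R^2$ for small $c_0$. Under the alternative, still on $\mathcal G$,
$$\|f\|^2_{L^2(\mathbb Q)}\ge\frac t2\cdot\frac{\sigma^2z^2}n\cdot\frac{M'u}2=\frac{\sigma^2c_0}4\,tM^{-\beta}=:\delta.$$

*Poissonization.* Observe a Poisson$(\lambda n)$ number of labelled pairs, and a target Poisson process of intensity $\nu M'w$. Given the prior variables, its count $Z_I$ in $I$ has mean $\nu W_I$, and its total count has mean at least $\lambda N$. If $N=\infty$, reveal all $Z_I=(W_I,\xi_I)$ instead.

By Chebyshev's inequality, the two samples contain at least $n$ and $N$ points, respectively, except with probability $8/\lambda$. When they do, random subsamples have the laws required in the original experiment. A test satisfying (4.1) at separation $\delta$ would therefore distinguish the two mixtures with total error at most
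$$\alpha+2\Pr(\mathcal G^c)+16/\lambda\le(1+\alpha)/2,$$
by the choice of $\gamma$ and $\lambda$. Their total variation distance would be at least $(1-\alpha)/2$.

*The likelihood ratio.* Under either mixture, the data in different cubes are independent. Given $Z_I$, the locations of the target points in $I$ carry no further information. For an active cube with sign $\omega$, the likelihood ratio of its labelled data against the null is
$$\mathcal L_\omega=\prod_{X_i\in I}\Big(1+\frac{\omega z\varphi_I(X_i)Y_i}{\sigma\sqrt n}\Big).$$
The Poisson product formula gives $\mathbb E_0\mathcal L_\omega\mathcal L_{\omega'}=\exp(\lambda\omega\omega'z^2)$.

The variable $Z_I$ has the same law under both mixtures, and under the null it is independent of the labelled data. The full likelihood ratio in $I$ is thus
$$1+\pi(Z_I)\Big(\frac{\mathcal L_++\mathcal L_-}2-1\Big).$$
Its second moment under the null is $1+\mathbb E\pi(Z)^2\{\cosh(\lambda z^2)-1\}$. We have $\lambda z^2\le c_0/\gamma\le1$, and $\cosh y-1\le y^2$ on $[0,1]$. Multiplying over cubes and using (A.1),
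$$1+\chi^2\le\exp\big\{M'\lambda^2z^4\,\mathbb E\pi(Z)^2\big\}\le\exp(3e^3\lambda c_0^2/\gamma).$$
For small $c_0$, the total variation distance is at most $\frac12\sqrt{\chi^2}<(1-\alpha)/2$. No test therefore satisfies (4.1) at separation $\delta$. ∎

### B.2 Proof of Lemma A.2

For $\delta\ge1$, use (S1). For $\delta<1$, the root cube is heavy, parents of heavy cubes are heavy, and only finitely many cubes are heavy. The non-heavy children $J$ of heavy cubes therefore partition $\mathfrak X$. Each satisfies $\mathbb Q(J)\le\delta|J|^{1-\beta}$.

Fix such a $J$, with parent $I$. Let $\mathbf z_J$ be the block of $(z_{I,q})_q$ belonging to $J$. Let $g$ be the polynomial from (S2) on $J$, let $\mathbf c$ be its coefficient vector in the orthonormal basis, and put $e_J=\sup_J|f-g|$. Then
$$\frac{\|\mathbf c\|^2}K\le\int_Jg^2p=\int_Jgfp+\int_Jg(g-f)p\le\|\mathbf c\|\Big(\frac{\|\mathbf z_J\|}{\sqrt n}+K|J|^{1/2}e_J\Big).$$
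Since $\sup_J|g|\le C|J|^{-1/2}\|\mathbf c\|$, we obtain
$$\int_Jf^2\,d\mathbb Q\le C\,\mathbb Q(J)\Big(\frac{\|\mathbf z_J\|^2}{n|J|}+e_J^2\Big)\le C\delta\Big(\frac{\|\mathbf z_J\|^2}{n|J|^\beta}+|f|_J^2\Big).$$
Sum over $J$ and apply (S1). ∎

### B.3 Proof of Lemma A.3

The response is bounded by (S1), so $\mathbb EV_i(I,q)^2\le Cn$. The variance formula of Hoeffding (1948) gives
$$\operatorname{Var}T_r(S)\le C_r\sum_{v=1}^rn^{-v}\,\mathbb Eg_v^2,\qquad g_v=\sum_{I\in S}\sum_qz_{I,q}^{r-v}\prod_{i=1}^vV_i(I,q).$$
Only the cube containing $X_1$ contributes to $g_v$. Cauchy–Schwarz over its $L$ terms gives $\mathbb Eg_v^2\le C_rn^v\sum_{I\in S}\sum_qz_{I,q}^{2(r-v)}$.

Put $A=\mathbb ET_r(S)$. Since $z^{2(r-v)}\le1+z^{2r-2}$ and $2r-2\ge r$,
$$\operatorname{Var}T_r(S)\le C_r\big(|S|+A^{2-2/r}\big).$$
Both assertions follow from Chebyshev's inequality. An empty $S$ never causes rejection. ∎

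### B.4 Proof of Lemma A.4

(a) If $w_I>1$, then $\mathbb Q(I)=2Kw_I/M$, and
$$\int_I\rho\,\mathbf 1\{\rho\ge w_I\}\,d\mathbb P\ge\mathbb Q(I)-w_I\mathbb P(I)\ge w_I/M.$$
As $\Psi(t)/t$ is nondecreasing, $\int_I\Psi(\rho)\,d\mathbb P\ge\Psi(w_I)/M$. These cubes contribute at most $\Omega M$ to the sum, and the others at most $M$.

(b) A union bound gives $\Pr(N_I\ge k)\le(2K\nu w_I)^k/k!$, which implies the first claim. It also implies
$$\Pr(N_I\ge k)\le e^{2K}\min(1,\nu w_I)^k\le e^{2K}\Psi(w_I)\,b_k/M.$$
Sum over $I$ and use (a).

(c) A binomial median is at least the integer part of the mean (Kaas and Buhrman, 1980). This gives the first claim. For the second, form $k$ disjoint groups of $\lfloor N/k\rfloor\ge N/(2k)$ target points. Each group independently hits $I$ with probability at least $1-e^{-\mu/(2k)}$. ∎

### B.5 Proof of Lemma A.5

Put $F=\sum_{I\in\mathcal A}z_I^2\,\mathbf 1\{N_I\ge k\}$. For distinct cubes $I$ and $J$, the conditional law of $N_J$ is stochastically nonincreasing in $N_I$. The indicators in $F$ therefore have nonpositive covariances, and $\operatorname{Var}F\le\zeta\,\mathbb EF$.

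By Chebyshev's and Markov's inequalities, with probability at least $1-5/C_1$,
$$F\ge\tfrac12\mathbb EF>0\qquad\text{and}\qquad|S_{j,k}|\le C_1\mathbb E|S_{j,k}|.$$
On this event, provided $C_1\ge16$,
$$\sum_{I\in S_{j,k}}z_I^2\ge F\ge\tfrac12\sqrt{C_1}\,H\sqrt{|S_{j,k}|}\ge2H\sqrt{|S_{j,k}|}>0.$$
Condition on the target sample and apply Lemma A.3. The total failure probability is at most $5/C_1+C/H$, which is at most $\alpha/2$ when $C_1$ is large. ∎
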